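# The Breakdown Point of Accelerated Alternating Projections for Robust Multi-Dimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Wang proposed an accelerated alternating projection algorithm, RMDS-AAP, that locates $n$ points in $\mathbb R^r$ from squared distances corrupted by outliers. They proved that it tolerates an outlier fraction of order $1/(\mu r\kappa^2)$ per point, where $\mu$ is the incoherence and $\kappa$ the condition number. We determine how far this guarantee can be improved, for each point configuration separately. Let $\lambda_r^\star$ be the smallest nonzero eigenvalue of the Gram matrix, and let $\xi^0$ be the initial threshold. For every configuration in which $\lambda_r^\star/\xi^0$ exceeds an absolute constant, the algorithm tolerates $\Theta(\lambda_r^\star/\xi^0)$ outliers per point and no more. The main result is a corruption of this size under which the algorithm converges to a wrong configuration, however slowly its threshold decays. In terms of the usual parameters, the worst-case tolerance is $\Theta(1/(\mu r\kappa))$: one factor of $\kappa$ can be removed, and the other cannot.

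## 1 Introduction

Multi-dimensional scaling (MDS) recovers a set of points from the distances between them. The classical solution is spectral, and a few grossly wrong distances can spoil it. In robust MDS (RMDS), one observes $D=D^\star+S^\star$, where $D^\star$ holds the squared distances and the outlier matrix $S^\star$ has at most $\alpha n$ nonzero entries per row.

The algorithm RMDS-AAP of Deng and Wang [4] alternates between hard thresholding of the residual and a rank-$r$ approximation of the Gram matrix, computed in a tangent space. They prove linear convergence when $\alpha\le \gamma/(1624\mu r\kappa^2)$, where $\gamma$ is the decay rate of the threshold. The dependence on $\kappa$ matters in localization. For sensors spread over a $1\times w$ corridor, $\kappa$ is of order $w^{-2}$, so the guarantee allows an outlier fraction of only order $w^4$.

Similar factors appear throughout the related literature. For robust principal component analysis (RPCA), the bound for accelerated alternating projections [2] is $O(1/(\mu r^2\kappa^3))$. The bound for scaled gradient descent [7] is $O(1/(\mu r^{3/2}\kappa))$, and the spectral initialization in [10] asks for $O(1/(\mu r\kappa))$. For robust matrix completion, Wang and Wei [9] obtain $O(1/(\mu^2r^2\kappa^2))$ with a fixed-rank thresholding method. The guarantee of Kundu, Tasissa and Cai [5] for anchor-based localization also contains a squared condition number. Netrapalli et al. [6] reach $O(1/(\mu r))$ for RPCA by raising the rank in stages, a design meant to keep outliers from swamping weak directions. All these conditions are sufficient ones. We know of no earlier result that identifies the outlier level at which RMDS-AAP fails.

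This paper makes three contributions.

- We prove a lower bound for arbitrary configurations. Once $\lambda_r^\star/\xi^0$ exceeds an absolute constant, $O(\lambda_r^\star/\xi^0)$ outliers per point make RMDS-AAP fail. One corrupted data set defeats all the parameter choices allowed in [4].
- We prove a matching guarantee that needs no incoherence assumption. In particular, the hypothesis of [4] can be weakened by replacing $\kappa^2$ with $\kappa$.
- We give explicit examples with small constants. One fails at $\alpha\le 1/(2\mu r\kappa)+1/n$. The other is the test configuration of [4] with $3.9\%$ of its distances corrupted.

### 1.1 Problem Formulation and Assumptions

**Notations.** We write $Z_i$ for the $i$-th row of a matrix $Z$, and $\|Z\|_{2,\infty}=\max_i\|Z_i\|_2$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The $j$-th largest eigenvalue and singular value are $\lambda_j(\cdot)$ and $\sigma_j(\cdot)$. The indicator vector of a set $V$ is $\mathbf 1_V$. The centering matrix is $J=I-\frac1n\mathbf 1\mathbf 1^T$; it satisfies $\|JZ\|_{2,\infty}\le2\|Z\|_{2,\infty}$.

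For symmetric $L$, let
$$\mathcal A(L)=\operatorname{diag}(L)\mathbf 1^T+\mathbf 1\operatorname{diag}(L)^T-2L,\qquad \mathcal B(L)=-\tfrac12JLJ .$$
Every $Z\in\mathbb R^{n\times r}$ satisfies
$$\mathcal A(ZZ^T)_{ij}=\|Z_i-Z_j\|_2^2,\qquad \mathcal B(\mathcal A(ZZ^T))=(JZ)(JZ)^T. \tag{1}$$

The rows of $X^\star\in\mathbb R^{n\times r}$ are the true points, centered at the origin. Put $L^\star=X^\star(X^\star)^T$ and $D^\star=\mathcal A(L^\star)$. The origin lies in the convex hull of the points, so
$$\|X^\star\|_{2,\infty}^2\le\|D^\star\|_\infty\le4\|X^\star\|_{2,\infty}^2. \tag{2}$$

**Assumption 1.** $L^\star=U^\star\Lambda^\star(U^\star)^T$ has rank $r$, with eigenvalues $\lambda_1^\star\ge\dots\ge\lambda_r^\star>0$.

For comparison with earlier work, define $\kappa=\lambda_1^\star/\lambda_r^\star$ and $\mu=\frac nr\|U^\star\|_{2,\infty}^2$. Then $\frac{\mu r}{n}\lambda_r^\star\le\|X^\star\|_{2,\infty}^2\le\frac{\mu r}{n}\lambda_1^\star$ and $\lambda_1^\star\le\operatorname{tr}L^\star\le\frac n2\|D^\star\|_\infty$. With (2), this gives
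$$\frac1{4\mu r\kappa}\le\frac{\lambda_r^\star}{n\|D^\star\|_\infty}\le\frac1{\max\{\mu r,2\kappa\}}. \tag{3}$$
The middle quantity is the smallest variance of the points in any direction, divided by their squared diameter.

**Assumption 2.** $S^\star$ is symmetric and $\alpha$-sparse, meaning that each row has at most $\alpha n$ nonzero entries.

## 2 Algorithm and Main Results

Let $\mathcal T_\xi$ set to zero all entries of magnitude at most $\xi$. Let $\mathcal H_r^+$ keep the positive parts of the $r$ largest eigenvalues of a symmetric matrix and set the others to zero. If $P$ is the orthogonal projector onto the range of $L$, put
$$\mathcal P_L(Z)=PZ+ZP-PZP .$$
When $L$ has rank $r$, this is the tangent space projection used in [4].

> **Algorithm 1 (RMDS-AAP [4]).** Input: $D$, $r$, and thresholds $\xi^0,\xi^1,\dots$
>
> 1. Set $S^0=\mathcal T_{\xi^0}(D)$ and $L^1=\mathcal H_r^+\mathcal B(D-S^0)$.
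> 2. For $k\ge1$, set $S^k=\mathcal T_{\xi^k}(D-\mathcal A(L^k))$ and $L^{k+1}=\mathcal H_r^+\mathcal P_{L^k}\mathcal B(D-S^k)$.

The theorem of [4] takes $\xi^k=\xi^0\gamma^k$, with $\|D^\star\|_\infty\le\xi^0\le3\|D^\star\|_\infty$ and $\gamma\in[\frac13,1)$.

Set $L^0=0$. We call an entry *accepted* at step $k$ if $|D_{ij}-\mathcal A(L^k)_{ij}|\le\xi^k$, and *rejected* otherwise. The matrix $D-S^k$ equals $D$ on accepted entries and $\mathcal A(L^k)$ on rejected ones. By induction, $L^k\mathbf 1=0$ for all $k$.

Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X^\star$ be any configuration satisfying Assumption 1, let $\xi\ge\|D^\star\|_\infty$, and suppose that $m:=\lambda_r^\star/\xi$ lies in $[C,n/C]$. Then there are a set $V$ with $m/C\le|V|\le m$, a symmetric $S^\star$ with zero diagonal and at most $Cm$ nonzero entries per row, and a matrix $Y\in\mathbb R^{n\times r}$ with*
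$$Y_j=X_j^\star\quad(j\notin V),\qquad \|Y_i-X_i^\star\|_2\ge5\sqrt\xi\quad(i\in V),$$
*such that $L^k\to(JY)(JY)^T$ for every threshold sequence satisfying*
$$3^{-k}\xi\le\xi^k\le3\xi\qquad(k\ge0).$$
*If $\xi\ge1.1\|D^\star\|_\infty$, then $S^\star$ can be taken entrywise nonnegative.*

**Remark 1.** Each point of $V$ ends at least five diameters from its true position. With $\xi=\|D^\star\|_\infty$, a single data set defeats every pair $(\xi^0,\gamma)$ allowed in [4], and also every adaptive choice of thresholds in the stated range. For $\xi^0=1.2\|D^\star\|_\infty$, the main choice in the experiments of [4], it is enough to lengthen distances.

The next theorem shows that Theorem 1 is sharp up to the constant.

**Theorem 2.** *Let $\xi^k=\xi^0\gamma^k$, with $\xi^0\ge\|D^\star\|_\infty$ and $\gamma\in[\frac13,1)$. Suppose that Assumptions 1 and 2 hold with*
$$\alpha\le\frac{\gamma}{135}\cdot\frac{\lambda_r^\star}{n\xi^0}.$$
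*Then for all $k\ge0$, we have $\operatorname{supp}(S^k)\subseteq\operatorname{supp}(S^\star)$ and $\|S^k-S^\star\|_\infty\le2\xi^0\gamma^k$. Moreover, $L^{k+1}=X^{k+1}(X^{k+1})^T$ for some $X^{k+1}\in\mathbb R^{n\times r}$ with*
$$\|X^{k+1}-X^\star\|_{2,\infty}\le\tfrac15\sqrt{\xi^0}\,\gamma^{k+1},\qquad \|X^{k+1}-X^\star\|_2\le\tfrac1{25}\sqrt{\lambda_r^\star}\,\gamma^{k+1}.$$

**Remark 2.** Suppose that $\xi^0\le3\|D^\star\|_\infty$. By (3) and $12\cdot135<1624$, Theorem 2 applies whenever
$$\alpha\le\frac1{1624}\cdot\frac{\gamma}{\mu r\kappa}.$$
After a suitable rotation, the error in each point is then at most $\sqrt{\mu r\lambda_1^\star/n}\,\gamma^{k+1}$. This is smaller by a factor $\sqrt\kappa$ than the bound in [4, Proposition 1].

Fix $X^\star$, $\xi^0$ and $\gamma$. Define the *breakdown point* $\alpha^\star$ as the supremum of those $\alpha\in[0,1]$ for which $L^k\to L^\star$ under every $\alpha$-sparse corruption.

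**Corollary 1.** *If $\|D^\star\|_\infty\le\xi^0\le\lambda_r^\star/C$ and $\gamma\in[\frac13,1)$, then*
$$\frac1{405}\cdot\frac{\lambda_r^\star}{n\xi^0}\le\alpha^\star\le C\cdot\frac{\lambda_r^\star}{n\xi^0}.$$

The left inequality follows from Theorem 2. The right one is trivial if $\lambda_r^\star/\xi^0>n/C$, and otherwise follows from Theorem 1 with $\xi=\xi^0$. For points sampled from a fixed bounded region, $\lambda_r^\star$ grows linearly in $n$, so the condition $\xi^0\le\lambda_r^\star/C$ holds for large $n$.

**Remark 3.** In the range of Corollary 1, (3) gives $\alpha^\star=O(1/\max\{\mu r,\kappa\})$ for every configuration. Overestimating $\xi^0$ by a large factor lowers the breakdown point by the same order, and taking $\gamma$ close to $1$ does not compensate. Both theorems also hold, with the same proofs, when $\mathcal P_{L^k}$ is omitted. Thus the acceleration changes the breakdown point by at most a constant factor.

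**Remark 4.** The algorithm can fail long before the data become ambiguous. Suppose that the points are in general position and $(r+2)(2\alpha n+1)<n$. Any competing configuration in $\mathbb R^r$ agrees with $D^\star$ in all but $2\alpha n$ entries per row. Given $i$ and $j$, one can greedily select $r+1$ other points whose distances to each other and to $i,j$ all agree. Trilateration then forces agreement at $(i,j)$.

For many uniformly random points in a $1\times w$ corridor with $w\le 1$, the data therefore determine the configuration for any fixed $\alpha<1/8$. The breakdown point of RMDS-AAP, with the parameters of [4], is $\Theta(w^2)$.

## 3 Examples

The constant in Theorem 1 is large, and the size of the outliers is tuned to the configuration. Mirror symmetry gives simpler examples with small constants. They use the swamping effect anticipated in [6]: outliers push one coordinate out of $L^1$. By Lemma 3 below, the tangent space projection never restores it.

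Both examples hold in exact arithmetic for every $\xi^0\ge\|D^\star\|_\infty$ and arbitrary later thresholds.

**The Flattened Cross.** Let $r\ge2$, $\kappa>1$, $s\ge1$ and $n\ge4rs$. Place $s$ points at each of $\pm\sqrt\kappa e_1,\dots,\pm\sqrt\kappa e_{r-1},\pm e_r$, and the remaining points at the origin. Then
$$\lambda_1^\star=\dots=\lambda_{r-1}^\star=2s\kappa,\qquad\lambda_r^\star=2s,\qquad\mu=\frac n{2rs},\qquad\|D^\star\|_\infty=4\kappa .$$
Choose disjoint sets $I_1,I_2$, each consisting of $d=\lfloor s/\kappa\rfloor+1$ points at the origin. Add $4\kappa$ to the squared distances between $I_1$ and $I_2$. Then $S^0=0$, and with $w_\pm=\mathbf 1_{I_1}\pm\mathbf 1_{I_2}$,
$$\mathcal B(D)=L^\star+\kappa\,w_-w_-^T-\kappa\,(Jw_+)(Jw_+)^T .$$
The vectors $w_-$, $Jw_+$ and the columns of $X^\star$ are mutually orthogonal. The eigenvalue of $w_-$ is $2d\kappa>2s$. Hence the range of $L^1$ is spanned by $w_-$ and the first $r-1$ columns of $X^\star$.

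Apply Lemma 3 to a permutation that exchanges the points at $e_r$ with those at $-e_r$. Every iterate assigns the same location to each exchanged pair. The algorithm thus fails at
$$\alpha=\frac dn\le\frac1{2\mu r\kappa}+\frac1n .$$
Together with Remark 2, this determines the worst-case dependence on $\mu$, $r$ and $\kappa$. Letting $s\to\infty$ also shows that $\gamma/135$ in Theorem 2 cannot be replaced by any constant above $2$. When $\kappa>s$, a single corrupted distance causes the failure.

**The Plus Sign.** The noiseless tests in [4] use a plus sign with $101$ points. After centering, we take these to be $(j,0)$ and $(0,j)$ for integers $|j|\le25$. Then $\lambda_1^\star=\lambda_2^\star=11050$ and $\|D^\star\|_\infty=2500$.

On the horizontal arm, let $I_1$ contain the points with $1\le|j|\le7$, and $I_2$ those with $8\le|j|\le14$. Add $1600$ to the squared distances between $I_1$ and $I_2$, and to the squared distance between $(15,0)$ and $(-15,0)$. This lengthens $197$ of the $5050$ distances, each by less than $40$. For comparison, the random tests in [4] lengthen at least $5\%$ of the distances by up to $40$.

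Again $S^0=0$. Let $x$ be the vector of horizontal coordinates, and let $w=\mathbf 1_{I_1}-\mathbf 1_{I_2}$. These vectors are orthogonal, and
$$w^T\mathcal B(D)w=11200\|w\|_2^2,\qquad x^T\mathcal B(D)x=11050\|x\|_2^2+360000,\qquad x^T\mathcal B(D)w=0 .$$
Let $\Pi$ be the permutation induced by reflection in the horizontal axis. It commutes with $\mathcal B(D)$ and fixes $x$ and $w$. So $\mathcal B(D)$ has at least two eigenvalues above $11050$ on the subspace $\{z:\Pi z=z\}$. On the orthogonal complement, $\mathcal B(S^\star)$ vanishes, and the eigenvalues are at most $11050$. Therefore $\Pi L^1=L^1$. By Lemma 3, every iterate folds the upper arm onto the lower arm.

## 4 Proofs

Section 4.1 states three lemmas, which are proved in Appendix A. The proof of Theorem 1 has an initialization phase (Section 4.2) and an iteration phase (Section 4.3). Theorem 2 is proved in Section 4.4.

Without symmetry, losing a whole coordinate leaves the iterates in a region where they are hard to follow. We therefore make a smaller change. We add a nearly constant bias to the squared distances between a small set $V$ and a larger set $H$. As the bias grows, a spurious eigenvalue approaches $\lambda_r^\star$. We arrange an avoided crossing in the sense of von Neumann and Wigner [8], so that $L^1$ varies continuously, and we stop early in that crossing.

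At that moment the total displacement is small, but each point of $V$ has moved several diameters. All distances involving $V$, including all the outliers, are then rejected. The other points converge, while those in $V$ barely move again.

### 4.1 Useful Lemmas

In this section, $\|\cdot\|$ stands for either the spectral or the Frobenius norm, with the same choice throughout a statement.

Alignment bounds free of $\kappa$ are known in these norms [1, Theorem 1]. The first lemma adds row-wise control, in the spirit of the decompositions in [3].

**Lemma 1.** *Let $X\in\mathbb R^{n\times r}$ and $M=XX^T+W$, where $W$ is symmetric and $\lambda_r(M)\ge\ell>0$. Write $\mathcal H_r^+(M)=U\Lambda U^T$, and put $G=X^TU\Lambda^{-1/2}$ and $N=WU\Lambda^{-1/2}$. Then*
$$U\Lambda^{1/2}=XG+N,\qquad G^TG=I-\Lambda^{-1/2}U^TN. \tag{4}$$
*If $\varepsilon:=\|N\|_2/\sqrt\ell\le0.1$, then $\mathcal H_r^+(M)=(X+\Delta)(X+\Delta)^T$ for some $\Delta$ with*
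$$\|\Delta\|\le1.7\|N\|,\qquad \big|\|\Delta_i\|_2-\|N_i\|_2\big|\le0.6\,\varepsilon\|X_i\|_2\quad\text{for all }i.$$

The second lemma describes one step of the algorithm near a reference configuration $X$.

**Lemma 2.** *Suppose that $\sigma_r(X)\ge1$ and $\|X\|_{2,\infty}\le\rho$. Let $L=(X+\Delta)(X+\Delta)^T$, where*
$$\|\Delta\|\le\delta\le\tfrac1{25},\qquad\|\Delta\|_{2,\infty}\le5\rho\delta .$$
*Let $F$ be symmetric with $\|F\|\le f\le\frac1{60}$. Then*
$$\mathcal H_r^+\mathcal P_L\big(XX^T+\mathcal B(F)\big)=(X+\Delta^+)(X+\Delta^+)^T$$
*for some $\Delta^+$ with*
$$\|\Delta^+\|\le2(f+\delta^2),\qquad\|\Delta_i^+\|_2\le0.51\|F_i\|_2+\rho(2f+7\delta^2)\quad\text{for all }i.$$
*If $\mathcal P_L$ is omitted, the conclusion holds with $\delta=0$.*

**Lemma 3.** *Let $\Pi$ be a permutation matrix with $\Pi D\Pi^T=D$ and $\Pi L^1=L^1$. Then $\Pi L^k=L^k$ for all $k\ge1$, for any thresholds $\xi^1,\xi^2,\dots$*

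### 4.2 Proof for the Initialization Phase

Scaling $D$ and the thresholds by a common factor scales the iterates by that factor. We may therefore assume that $\lambda_r^\star=4$, so $\xi=4/m$. Put $h=\sqrt\xi$. By (2), $\|X^\star\|_{2,\infty}\le h$.

Let $\eta\le10^{-4}$ be a sufficiently small absolute constant, and set $C=\eta^{-5}$. The constants hidden in $O(\cdot)$ are absolute and do not depend on $\eta$. Define
$$n_V=\lfloor\eta^2/\xi\rfloor,\qquad n_H=\lceil\eta^{-3}/\xi\rceil .$$
From $C\le m\le n/C$ and $4r\le\|X^\star\|_F^2\le n\xi$, we obtain
$$\tfrac12\eta^2\le n_V\xi\le\eta^2,\qquad\max\{r,n_V,n_H\}\le\eta^2n. \tag{5}$$
We also have $m/C\le n_V\le m$ and $n_V+n_H+3\le Cm$.

**Choosing $V$.** Let $V$ be any set of $n_V$ indices, and put $v=J\mathbf 1_V/\|J\mathbf 1_V\|_2$. Its entries equal
$$\nu:=\sqrt{(1-n_V/n)/n_V}$$
on $V$, and $-\nu n_V/(n-n_V)$ elsewhere. By (5),
$$\|(X^\star)^Tv\|_2\le\frac{n_Vh}{\|J\mathbf 1_V\|_2}=\frac h\nu\le2\eta,\qquad\|(U^\star)^Tv\|_2\le\eta. \tag{6}$$

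Let $D_V$ equal $D^\star$ on $V\times V$ and zero elsewhere. Put $E_0=-\mathcal B(D_V)$ and $M_0=L^\star+E_0$. Then
$$\|E_0\|_F\le n_V\xi\le\eta^2,\qquad\|E_0\|_{2,\infty}\le\sqrt{n_V}\,\xi\le\eta h. \tag{7}$$
Weyl's inequality gives $|\lambda_r(M_0)-4|\le\eta^2$ and $|\lambda_{r+1}(M_0)|\le\eta^2$. Let $u_1,\dots,u_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $M_0$, in order. They are orthogonal to $\mathbf 1$.

For a vector $w$, define
$$g_w(z)=w^T(zI-M_0)^{-1}w,\qquad z\in[3,\lambda_r(M_0)).$$
The function $g_v$ is strictly decreasing, so it has at most one zero. Let $z_0$ be that zero if it exists, and let $z_0=3$ otherwise.

**Choosing the weights.** Let $H$ be a uniformly random subset of the complement of $V$, of size $n_H$. Since $(U^\star)^T\mathbf 1=0$,
$$\mathbb E\|(U^\star)^T\mathbf 1_H\|_2^2\le\frac{n_H}{n-n_V}\,r+\Big(\frac{n_H}{n-n_V}\Big)^2\|(U^\star)^T\mathbf 1_V\|_2^2=O(\eta^2n_H).$$
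Fix a set $H$ that satisfies this bound.

For vectors $b$ that vanish on $V$, consider the cubic polynomial
$$\pi(b)=(u_r^Tb)\,g_{Jb}(z_0).$$
Neither factor is identically zero:

- If $u_r$ were supported on $V$, then $u_r^TM_0u_r\le n_Vh^2+\eta^2\le2\eta^2$, which is false.
- Since $n-n_V>r+1$, some nonzero $b$ vanishing on $V$ is orthogonal to $\mathbf 1$ and to the columns of $X^\star$. It satisfies $M_0b=0$, so $g_{Jb}(z_0)=\|b\|_2^2/z_0>0$.

Choose a monomial that occurs in $\pi$, and add its indices to $H$ to obtain a set $H'$ with $|H'|\le n_H+3$. The restriction of $\pi$ to vectors supported on $H'$ is nonzero. Hence there are vectors $b\in[0,1]^n$, supported on $H'$ and arbitrarily close to $\mathbf 1_H$, with $\pi(b)\ne0$.

Let $\omega=1$ if $\xi\ge1.1\|D^\star\|_\infty$, and $\omega=-1$ otherwise. Put $a=-\omega Jb/\|Jb\|_2$. Note that $(J\mathbf 1_H)^TJ\mathbf 1_V=-n_Hn_V/n$. Taking $b$ close enough to $\mathbf 1_H$, we obtain
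$$\|Jb\|_2\ge\tfrac12\sqrt{n_H},\qquad\|a\|_\infty\le h,\qquad|a^Tv|=O(\eta),\qquad\|(U^\star)^Ta\|_2=O(\eta), \tag{8}$$
together with
$$a^Tu_r\ne0,\qquad g_a(z_0)\ne0. \tag{9}$$

**Defining the outliers.** For $\theta\in[0,8]$, let $t=2\omega\theta/(\|J\mathbf 1_V\|_2\|Jb\|_2)$. Define
$$S^\star_{ij}=S^\star_{ji}=\begin{cases}t\,b_j,&i\in V,\ j\notin V,\\ 300\,\xi,&i,j\in V,\ i\ne j,\end{cases}$$
and set all other entries to zero. Each row has at most $n_V+n_H+3\le Cm$ nonzero entries.

We have $|t|\le64/\sqrt{n_Vn_H}=O(\sqrt\eta\,\xi)$, so $|t|\le\xi/11$ for small $\eta$. For either value of $\omega$, it follows that
$$|D_{ij}|\le\xi\quad\text{outside }V\times V. \tag{10}$$
If $\omega=1$, then $S^\star$ is nonnegative.

For any $\xi^0\in[\xi,3\xi]$, the entries rejected at step $0$ are exactly the off-diagonal entries of $V\times V$. They are replaced by zero. Therefore
$$L^1=\mathcal H_r^+(M_\theta),\qquad M_\theta=M_0+\theta(va^T+av^T).$$

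**Keeping the eigengap open.** We claim that for every $\theta\in[0,8]$,
$$\lambda_r(M_\theta)\ge3,\qquad\lambda_{r+1}(M_\theta)<\lambda_r(M_0)<5,\qquad\lambda_{r+1}(M_\theta)<\lambda_r(M_\theta). \tag{11}$$
The quadratic forms of $M_\theta$ and $M_0$ agree on $v^\perp$ and on $a^\perp$.

For the first claim, let $X'=(I-vv^T)X^\star$. By (6), $\sigma_r(X')\ge2-2\eta$. The range of $X'$ is an $r$-dimensional subspace of $v^\perp$, and its unit vectors satisfy
$$w^TM_\theta w\ge\|(X')^Tw\|_2^2-\eta^2\ge3 .$$

For the second, consider unit vectors orthogonal to $u_1,\dots,u_{r-1}$ and $a$. They satisfy $w^TM_\theta w=w^TM_0w\le\lambda_r(M_0)$. Equality would force $w=\pm u_r$, which (9) excludes. Compactness and the Courant–Fischer theorem give the claim.

For the third, suppose that $\lambda_r(M_\theta)=\lambda_{r+1}(M_\theta)=z$. Then $z\in[3,\lambda_r(M_0))$. The eigenspace has dimension at least two, so it contains a nonzero $w\perp v$. The eigenvalue equation gives
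$$w=\theta(a^Tw)(zI-M_0)^{-1}v .$$
The scalar factor is nonzero, so $v^Tw=0$ implies $g_v(z)=0$. Hence $z=z_0$. The same argument with an eigenvector orthogonal to $a$ gives $g_a(z_0)=0$, contradicting (9). This proves (11).

**Tuning $\theta$.** Use the notation of Lemma 1 with $X=X^\star$, $W=M_\theta-L^\star$ and $\ell=3$. Then
$$N=E_0U\Lambda^{-1/2}+vp^T+aq^T,\qquad p=\theta\Lambda^{-1/2}U^Ta,\quad q=\theta\Lambda^{-1/2}U^Tv. \tag{12}$$
Define $\phi(\theta)=\nu\|p\|_2$. By (11), the matrix $U\Lambda^{-1}U^T$ depends continuously on $\theta$. So $\phi$ is continuous, and $\phi(0)=0$.

We first show that
$$\phi(\theta)\le6h\quad\Longrightarrow\quad\|p\|_2+\|q\|_2+\|N\|_F=O(\eta). \tag{13}$$
If $\phi(\theta)\le 6h$, then (6) gives $\|p\|_2\le12\eta$. By (4), $\|G\|_2^2\le1+\|W\|_2/3\le7$. Substituting (4) and (12) into $q=\theta\Lambda^{-1}(U\Lambda^{1/2})^Tv$ gives
$$q=\theta\Lambda^{-1}\Big(G^T(X^\star)^Tv+\Lambda^{-1/2}U^TE_0v+p+(a^Tv)q\Big).$$
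By (6)–(8), $\|q\|_2\le O(\eta)+O(\eta)\|q\|_2$. Thus $\|q\|_2=O(\eta)$, and (12) yields (13).

Next we show that $\phi(8)>6h$. Suppose otherwise, and take $\theta=8$. By (4) and (13),
$$\|(I-U^\star(U^\star)^T)U\|_2\le\|N\|_2/\sqrt3=O(\eta).$$
With (6) and (8), this gives $\|U^Ta\|_2+\|U^Tv\|_2=O(\eta)$. The vector $w=(I-UU^T)(a+v)$ therefore satisfies
$$\|w\|_2^2=2+O(\eta),\qquad a^Tw=1+O(\eta),\qquad v^Tw=1+O(\eta).$$
It is orthogonal to the top $r$ eigenvectors of $M_8$. Since $L^\star\succeq0$,
$$\lambda_{r+1}(M_8)\ge\frac{16(a^Tw)(v^Tw)}{\|w\|_2^2}-\eta^2=8-O(\eta).$$
This contradicts (11).

By continuity, we can fix $\theta\in(0,8)$ with $\phi(\theta)=6h$. This completes the definition of $S^\star$.

By (7), (8), (12) and (13), we have $\|N_i\|_2=|v_i|\|p\|_2+O(\eta h)$ for every $i$. Lemma 1 applies with $\varepsilon=O(\eta)$. It gives $L^1=(X^\star+\Delta)(X^\star+\Delta)^T$, where
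$$\|\Delta\|_F=O(\eta),\qquad\|\Delta_i\|_2=\begin{cases}6h+O(\eta h),&i\in V,\\ O(\eta h),&i\notin V.\end{cases} \tag{14}$$

### 4.3 Proof for the Iteration Phase

We compare each iterate with a reference configuration $Z^k$. It consists of the true points outside $V$ and the current positions of the points in $V$.

Let $\delta_k=3^{-k}/1000$. The induction hypothesis for $k\ge1$ is that $L^k=(JY^k)(JY^k)^T$ with $Y^k=Z^k+\Delta^k$, where
$$Z_j^k=X_j^\star\quad(j\notin V),\qquad\Delta_i^k=0\quad(i\in V), \tag{15a}$$
$$\|\Delta^k\|_F\le\delta_k,\qquad\|\Delta^k\|_{2,\infty}\le h\delta_k, \tag{15b}$$
$$\big|\|Z_i^k-X_i^\star\|_2-6h\big|\le h-15h\delta_k\qquad(i\in V). \tag{15c}$$
For $k=1$, take $Y^1=X^\star+\Delta$, which is centered because $L^1\mathbf 1=0$. The hypothesis follows from (14) when $\eta$ is small.

**Identifying the rejected entries.** Assume (15) at step $k$. There are three cases.

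1. If $i,j\notin V$, the residual has magnitude at most $2h\delta_k(2h+2h\delta_k)\le5\xi\delta_k\le\xi^k$. The entry is accepted.
2. If $i\in V$ and $j\notin V$, then $\|Y_i^k-Y_j^k\|_2\ge5h-h-h\delta_k\ge3h$. By (10), the residual has magnitude at least $8\xi$. The entry is rejected.
3. If $i,j\in V$ are distinct, then $\|Y_i^k-Y_j^k\|_2\le15h$ and $D_{ij}\ge300\xi$. The entry is rejected.

Consequently,
$$D-S^k=\mathcal A(Z^k(Z^k)^T)+F,$$
where $F$ is symmetric and vanishes unless exactly one index lies in $V$. For $i\in V$ and $j\notin V$, we have $\|Z_i^k-Z_j^k\|_2\le8h$, so
$$|F_{ij}|=\Big|\|Z_i^k-Z_j^k-\Delta_j^k\|_2^2-\|Z_i^k-Z_j^k\|_2^2\Big|\le17h\|\Delta_j^k\|_2 .$$
Using $h\sqrt{n_V}\le\eta$ and (15b), we obtain
$$\|F\|_F\le25\eta\delta_k,\qquad\|F_j\|_2\le17\eta h\delta_k\ \ (j\notin V),\qquad\|F_i\|_2\le17h\delta_k\ \ (i\in V).$$

**Bounding the next iterate.** By (1),
$$\mathcal B(D-S^k)=(JZ^k)(JZ^k)^T+\mathcal B(F).$$
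Since $\|JZ^k-X^\star\|_F\le7h\sqrt{n_V}\le7\eta$, we have $\sigma_r(JZ^k)\ge1$. Also $\|JZ^k\|_{2,\infty}\le16h$ and $\|J\Delta^k\|_{2,\infty}\le2h\delta_k$.

Apply Lemma 2 in the Frobenius norm with
$$X=JZ^k,\qquad\Delta=J\Delta^k,\qquad\rho=16h,\qquad\delta=\delta_k,\qquad f=25\eta\delta_k .$$
It gives $L^{k+1}=(JZ^k+\Delta^+)(JZ^k+\Delta^+)^T$, where
$$\begin{aligned}
\|\Delta^+\|_F&\le(50\eta+2\delta_k)\delta_k\le\delta_{k+1},\\
\|\Delta_j^+\|_2&\le(809\eta+112\delta_k)h\delta_k\le h\delta_{k+1}&&(j\notin V),\\
\|\Delta_i^+\|_2&\le(8.67+800\eta+112\delta_k)h\delta_k\le9h\delta_k&&(i\in V).
\end{aligned}$$
Since $L^{k+1}\mathbf 1=0$, we have $J\Delta^+=\Delta^+$. Set $Y^{k+1}=Z^k+\Delta^+$, and split it according to (15a). The first two bounds give (15b) at step $k+1$. The third gives (15c), because $15\delta_k-9\delta_k\ge15\delta_{k+1}$. This closes the induction.

The rows of $Y^k$ outside $V$ converge to those of $X^\star$. The rows in $V$ have summable increments, so they converge too, and (15c) keeps their limits at least $5h$ from the true points. Finally, the set of rejected entries at each step does not depend on the choice of admissible thresholds. All such choices therefore produce the same iterates and the same limit. This proves Theorem 1. ∎

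### 4.4 Proof for Theorem 2

Rescale so that $\lambda_r^\star=1$, and put $\rho=\sqrt{\xi^0}$. Then $\|X^\star\|_{2,\infty}\le\rho$ and
$$\alpha n\xi^0\le\gamma/135\le\gamma^2/45 .$$

We use induction on $k$. Suppose that $k=0$, or that the stated bounds hold for $X^k$. Then
$$\|\mathcal A(L^k)-D^\star\|_\infty\le\xi^k .$$
For $k=0$, this is the assumption on $\xi^0$. For $k\ge1$, each difference of two points has error at most $e=\frac25\rho\gamma^k$, and $2\rho e+e^2\le\frac{24}{25}\xi^k$.

All uncorrupted entries are therefore accepted, so $\operatorname{supp}(S^k)\subseteq\operatorname{supp}(S^\star)$. Put $F=S^\star-S^k$. As in [4, Lemma 6], its entries have magnitude at most $\xi^k$ at rejected positions and at most $2\xi^k$ at accepted ones. Since $F$ is symmetric and $\alpha$-sparse,
$$\|F\|_2\le2\alpha n\xi^k\le\tfrac2{135}\gamma^{k+1},\qquad\|F_i\|_2\le2\sqrt{\alpha n}\,\xi^k\le0.3\rho\gamma^{k+1}.$$

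We have $\mathcal B(D-S^k)=L^\star+\mathcal B(F)$. Apply Lemma 2 in the spectral norm with $X=X^\star$ and $f=\frac2{135}\gamma^{k+1}$. For $k=0$, there is no projection and we take $\delta=0$. For $k\ge1$, we take $\Delta=X^k-X^\star$ and $\delta=\gamma^k/25$. In both cases $\delta^2\le\gamma^{k+1}/625$. Hence $X^{k+1}=X^\star+\Delta^+$ satisfies
$$\|\Delta^+\|_2\le\Big(\frac4{135}+\frac2{625}\Big)\gamma^{k+1}\le\frac{\gamma^{k+1}}{25},$$
$$\|\Delta^+\|_{2,\infty}\le\Big(0.153+\frac4{135}+\frac7{625}\Big)\rho\gamma^{k+1}\le\frac{\rho\gamma^{k+1}}5 .$$
This completes the induction. ∎

## Conclusion

For the parameter choices of Deng and Wang, the breakdown point of RMDS-AAP is, up to absolute constants, the smallest directional variance of the points divided by their squared diameter. This holds for every configuration with $\lambda_r^\star\ge C\xi^0$. Their bound can be improved from $1/(\mu r\kappa^2)$ to $1/(\mu r\kappa)$, and no analysis of the same algorithm can improve its order further.

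When $\lambda_r^\star<C\xi^0$, we have lower bounds only for symmetric examples. We have also not treated $\xi^0<\|D^\star\|_\infty$, or $\gamma<1/3$ for general configurations. Our lower bounds concern adversarial outliers and do not conflict with the good performance reported in [4] for random ones.

## References

[1] E. Arias-Castro, A. Javanmard, and B. Pelletier, *Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning*, J. Mach. Learn. Res., 21 (2020).

[2] H. Cai, J.-F. Cai, and K. Wei, *Accelerated alternating projections for robust principal component analysis*, J. Mach. Learn. Res., 20 (2019).

[3] J. Cape, M. Tang, and C. E. Priebe, *The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics*, Ann. Statist., 47 (2019).

[4] T. Deng and T. Wang, *Robust multi-dimensional scaling via accelerated alternating projections*, arXiv:2501.02208 (2025).

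[5] C. Kundu, A. Tasissa, and H. Cai, *A dual basis approach for structured robust Euclidean distance geometry*, arXiv:2505.18414 (2025).

[6] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, *Non-convex robust PCA*, Advances in Neural Information Processing Systems, 2014.

[7] T. Tong, C. Ma, and Y. Chi, *Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent*, J. Mach. Learn. Res., 22 (2021).

[8] J. von Neumann and E. Wigner, *Über das Verhalten von Eigenwerten bei adiabatischen Prozessen*, Phys. Z., 30 (1929).

[9] T. Wang and K. Wei, *Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions*, arXiv:2407.19446 (2024).

[10] X. Yi, D. Park, Y. Chen, and C. Caramanis, *Fast algorithms for robust PCA via gradient descent*, Advances in Neural Information Processing Systems, 2016.

## Appendix A. Proofs for the Useful Lemmas

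### A.1 Proof for Lemma 1

Put $Y=U\Lambda^{1/2}$ and $K=\Lambda^{-1/2}U^TN$. From $MU=U\Lambda$, we get
$$Y=MU\Lambda^{-1/2}=XG+N .$$
Multiplying on the left by $\Lambda^{-1/2}U^T$ gives $I=G^TG+K$. This proves (4).

Now assume that $\varepsilon\le0.1$. The matrix $K$ is symmetric with $\|K\|_2\le\varepsilon$, so $\Gamma=(I-K)^{1/2}\succeq0.94I$. The polar decomposition of $G$ is $G=R\Gamma$, with $R$ orthogonal. Define $\Delta=YR^T-X$. Then $(X+\Delta)(X+\Delta)^T=U\Lambda U^T$.

Since $I-\Gamma=K(I+\Gamma)^{-1}$,
$$\Delta R=N-XR\,K(I+\Gamma)^{-1}.$$
The row bound follows from $\|K(I+\Gamma)^{-1}\|_2\le\varepsilon/1.94$.

For the other bound, use $XR=(Y-N)\Gamma^{-1}$ and $YK=UU^TN$ to write
$$\Delta R=\big(N-Y(I-\Gamma)\big)\Gamma^{-1}=\big(N-UU^TN(I+\Gamma)^{-1}\big)\Gamma^{-1}.$$
Hence $\|\Delta\|\le(1+1/1.94)\|N\|/0.94\le1.7\|N\|$. ∎

### A.2 Proof for Lemma 2

Let $E=\mathcal B(F)$. Then $\|E\|\le f/2$. Since $n\rho^2\ge\|X\|_F^2\ge1$,
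$$\|E_i\|_2\le\tfrac12\big(\|F_i\|_2+f/\sqrt n\big)\le\tfrac12\big(\|F_i\|_2+\rho f\big).$$

Let $P$ be the projector onto the range of $X+\Delta$, and let $Q=I-P$. We have
$$\|P_i\|_2\le\frac{\|X_i+\Delta_i\|_2}{\sigma_r(X+\Delta)}\le\frac{1.2\rho}{0.96}=1.25\rho,\qquad\|(Q\Delta)_i\|_2\le6.25\rho\delta .$$
Because $\mathcal P_L(Z)=Z-QZQ$ and $QX=-Q\Delta$,
$$\mathcal P_L(XX^T+E)=XX^T+W,\qquad W=EP+PEQ-Q\Delta\Delta^TQ .$$
It follows that
$$\|W\|\le f+\delta^2\le0.02,\qquad\|W_i\|_2\le\tfrac12\|F_i\|_2+1.125\rho f+6.25\rho\delta^2 .$$
If the projection is omitted, then $W=E$, and these bounds hold with $\delta=0$.

By Weyl's inequality, Lemma 1 applies with $\ell=0.98$. In its notation,
$$\|N\|\le1.02\|W\|,\qquad\|N_i\|_2\le1.02\|W_i\|_2,\qquad\varepsilon\le(f+\delta^2)/0.98 .$$
Therefore $\|\Delta^+\|\le2(f+\delta^2)$, and
$$\|\Delta_i^+\|_2\le1.02\|W_i\|_2+0.613\rho(f+\delta^2)\le0.51\|F_i\|_2+\rho(2f+7\delta^2).\qquad∎$$

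### A.3 Proof for Lemma 3

Suppose that $\Pi L^k=L^k$. By symmetry of $L^k$, we also have $\Pi L^k\Pi^T=L^k$. The maps $\mathcal A$, $\mathcal T_{\xi^k}$ and $\mathcal B$ commute with conjugation by $\Pi$, so $B=\mathcal B(D-S^k)$ commutes with $\Pi$.

The projector $P$ onto the range of $L^k$ satisfies $\Pi P=P$. Thus
$$\Pi(PB+BP-PBP)=PB+BP-PBP .$$
The range of $L^{k+1}$ is contained in the range of this matrix. Hence $\Pi L^{k+1}=L^{k+1}$. ∎
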